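# Carleman's condition and the variational composition for parabolic PDEs with singular coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Cauchy–Dirichlet problem for $\partial_tu-\operatorname{div}(Q(t,x)\nabla u)=f$ on a bounded Lipschitz domain in $\mathbb R^N$, where $Q$ is symmetric, integrable and bounded below by the identity. If $\sum_n\|Q\|_{L^n}^{-1/2}=\infty$, solutions of finite energy are unique, satisfy the energy identity and are strong limits of the Yosida approximations, and the associated variational composition is maximal monotone. This growth condition is optimal: for every nondecreasing positive sequence with $\sum_nM_n^{-1/2}<\infty$, uniqueness fails for a scalar coefficient with $\|Q\|_{L^n}=O(M_n)$. For $N\ge2$, the coefficient can be chosen so that the Yosida approximations diverge, the variational composition is not maximal, and two bounded, $L^2$-continuous solutions satisfying the energy inequality have the same data.

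*Keywords:* Maximal monotone operator; Variational composition; Yosida regularization; Parabolic PDE; Energy identity; Nonuniqueness

## 1. Introduction

In what follows, $\Omega\subset\mathbb R^N$ is a bounded Lipschitz domain, $D=(0,1)\times\Omega$, and $X=L^2(0,1;H_0^1(\Omega))$ is normed by $\|\nabla u\|_2$. A measurable $Q:D\to\mathbb R^{N\times N}$ is called *admissible* if it is symmetric, $Q\ge\mathrm{Id}$, and its largest eigenvalue $|Q|$ is integrable. We write $\|Q\|_n$ for the norm of $|Q|$ in $L^n(D)$. Given $u_0\in L^2(\Omega)$ and $f\in X^*$, we consider solutions of finite energy of

$$\partial_tu-\operatorname{div}(Q(t,x)\nabla u)=f,\qquad u\in X,\qquad u(0)=u_0.\tag{1}$$

Let $T$ be a maximal monotone mapping on a Hilbert space $U$, with Yosida regularization $T_\lambda=(T^{-1}+\lambda\,\mathrm{Id})^{-1}$, and let $A:X\to U$ be bounded and linear. The graph of the *variational composition* $(A^*TA)_v$ consists of the pairs $(u,f)$ such that, for every $\lambda_n\searrow0$, there are $u_n\to u$ with $A^*T_{\lambda_n}Au_n\to f$. This monotone mapping was introduced by Pennanen, Revalski and Théra [18], following the variational sum of [2,3]. It extends the pointwise composition [9], and it is maximal when $T=\partial\varphi$ for a lower semicontinuous convex $\varphi$ with $\varphi\circ A$ proper [18, Theorem 4.1].

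For the stationary counterpart of (1), integrability of $Q$ is therefore enough: the regularized solutions converge, and their limit is identified in [18, Theorem 6.1]. At the end of [18], the authors propose to apply these tools to time-dependent evolution equations. The time derivative is not a subdifferential, however, so a different reason for maximality is needed.

Our aim is to determine how much integrability (1) requires. The answer is

$$\sum_{n=1}^\infty\|Q\|_n^{-1/2}=\infty,\tag{2}$$

which is Carleman's condition from the Stieltjes moment problem, applied to the distribution of $|Q|$. Under (2), with no regularity in $t$ or $x$, problem (1) is well posed and the variational composition is maximal (Theorem 4.1). Conversely, if $\{M_n\}$ is nondecreasing and $\sum M_n^{-1/2}<\infty$, uniqueness fails for some $Q=w\,\mathrm{Id}$ with $\|w\|_n=O(M_n)$ (Theorem 7.1). For example, $\exp(\gamma|Q|^{1/2})\in L^1(D)$ for one $\gamma>0$ suffices, whereas $\exp(|Q|^\gamma)\in L^1(D)$ for all $\gamma<1/2$ does not.

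For $N\ge2$, the usual selection rules do not repair this failure (Theorem 6.1). We obtain two bounded solutions that are continuous in $L^2(\Omega)$, satisfy the energy inequality, and are both cluster points of the Yosida approximations. The coefficient is smooth outside a closed null set of times, so the elliptic operator is a classical one at almost every instant.

For bounded $Q$, well-posedness is Lions' theorem [15]. Unbounded coefficients have been treated under Muckenhoupt conditions [5] or Sobolev regularity [14]. The closest results based on size alone that we know concern stationary problems. Zhikov [22] proved density of smooth functions in a weighted Sobolev space under a condition which, for weights $w\ge1$, reads $\liminf n^{-2}\|w\|_n<\infty$. Zhikov [21] and Surnachev [20] proved uniqueness for elliptic equations whose skew-symmetric part has $L^n$-norms $o(n)$ and $O(n)$, respectively. Our proof of sufficiency is in the spirit of the Hodge decomposition method for Jacobians [10], where sharp divergence conditions are also known [12].

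Nonuniqueness for diffusion with a rough drift was shown in [4,17]. Equation (1) has no drift, but we show that a scalar conductivity with values in $[1,K]$ can imitate incompressible transport at a cost of order $K^{-1/2}$ per scale. The cascade to which we apply this follows the ideas of [1,8], and the use of a sign change at each scale to defeat a selection procedure is borrowed from [6]. Replacing anisotropic media by layered isotropic ones goes back to [16].

Section 2 defines the solutions and their approximations. Section 3 proves an energy identity under (2), and Section 4 deduces well-posedness and maximality. Sections 5 and 6 contain the construction for $N\ge2$. Section 7 treats $N=1$ and collects the results in one equivalence.

## 2. Preliminaries

For admissible $Q$, let $V$ be the Hilbert space of all $u\in X$ with $\int_D\nabla u\cdot Q\nabla u<\infty$. The inequality

$$|Q\xi|^2\le|Q|\,\xi\cdot Q\xi\tag{3}$$

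shows that $Q\nabla u$ is integrable for $u\in V$.

**Definition 2.1.** A function $u\in V$ is a *weak solution* of (1) if

$$\int_D(\nabla\varphi\cdot Q\nabla u-u\,\partial_t\varphi)=\langle\varphi,f\rangle+\int_\Omega u_0\,\varphi(0)\tag{4}$$

for all $\varphi\in C_c^\infty([0,1)\times\Omega)$. It is a *variational solution* if (4) holds for all $\varphi\in V$ with $\partial_t\varphi\in L^2(D)$ and $\varphi(1)=0$.

The second notion is the parabolic analogue of the one in [18, Corollary 6.1]. Whenever $\partial_tu$ is the divergence of an integrable field, $u(t)$ denotes the representative that is continuous in $t$ with values in distributions. The *energy identity* is

$$\tfrac12\|u(t)\|_2^2+\int_s^t\!\!\int_\Omega\nabla u\cdot Q\nabla u=\tfrac12\|u(s)\|_2^2+\int_s^t\langle u,f\rangle,\qquad0\le s\le t\le1,\tag{5}$$

and the *energy inequality* is (5) with $\le$ in place of $=$.

To write (1) as a composition, put

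$$U=L^2(D)\times L^2(D;\mathbb R^N),\qquad Au=(u,\nabla u),\qquad T=\Lambda\times\mathscr L_2[Q].$$

Here $\mathscr L_2[Q]$ is multiplication by $Q$ on its natural domain, and $\Lambda=\partial_t$ has domain $\{y\in H^1(0,1;L^2(\Omega))\mid y(0)=u_0\}$. Both are maximal monotone. Their regularizations are multiplication by $Q_\lambda=(Q^{-1}+\lambda\,\mathrm{Id})^{-1}$ and $\Lambda_\mu u=\partial_ty$, where $y+\mu\partial_ty=u$ and $y(0)=u_0$.

We allow the two parameters to differ. For $(\lambda,\mu)\in[0,1]^2\setminus\{0\}$, let $u_{\lambda,\mu}$ be the solution $u$ of

$$\partial_ty-\operatorname{div}(Q_\lambda\nabla u)=f,\qquad u=y+\mu\,\partial_ty,\qquad y(0)=u_0.\tag{6}$$

The solution and the test functions lie in $X$ if $\lambda>0$, and in $V$ if $\lambda=0$. Since $\frac12\mathrm{Id}\le Q_\lambda\le Q$, existence and uniqueness follow from the Lax–Milgram lemma if $\mu>0$ and from Lions' theorem if $\mu=0$. Note that $u_{\lambda,\lambda}=(A^*T_\lambda A)^{-1}f$. Testing with $u$ gives

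$$\tfrac12\|y(t)\|_2^2+\int_0^t\!\!\int_\Omega\big(\nabla u\cdot Q_\lambda\nabla u+\mu|\partial_ty|^2\big)=\tfrac12\|u_0\|_2^2+\int_0^t\langle u,f\rangle.\tag{7}$$

**Proposition 2.1.** *Let $Q$ be admissible. The family $\{u_{\lambda,\mu}\}$ is bounded in $X$. If $(\lambda_n,\mu_n)\to0$ and $u_n=u_{\lambda_n,\mu_n}\to u$ weakly in $X$, then $u$ is a variational solution. Moreover, $Q_{\lambda_n}^{1/2}\nabla u_n\to Q^{1/2}\nabla u$ and $y_n(1)\to u(1)$ weakly in $L^2$.*

**Proof.** Identity (7) bounds $\nabla u_{\lambda,\mu}$, $Q_\lambda^{1/2}\nabla u_{\lambda,\mu}$, $\sqrt\mu\,\partial_ty$ and $y(1)$ in $L^2$. In particular, $u_n-y_n\to0$ in $L^2(D)$. Since $Q_\lambda^{-1/2}\to Q^{-1/2}$ uniformly, every weak cluster point of $Q_{\lambda_n}^{1/2}\nabla u_n$ equals $Q^{1/2}\nabla u$. Thus $u\in V$.

For $\varphi\in V$, dominated convergence gives $Q_\lambda^{1/2}\nabla\varphi\to Q^{1/2}\nabla\varphi$ in $L^2$. Hence we may pass to the limit in (6) to obtain (4). Testing (6) with time-independent $\varphi\in C_c^\infty(\Omega)$ identifies the limit of $y_n(1)$. □

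## 3. An energy identity under Carleman's condition

Let $L=-\Delta$ with Dirichlet conditions. We use two known facts.

- The Riesz transform $\mathcal R=\nabla L^{-1/2}$ is bounded on $L^p(\Omega)$ for $3/2\le p\le3$ [11,19]. For $N=1$, this is the theorem of M. Riesz on conjugate functions.
- For $1<p<\infty$, the mapping $g\mapsto\int_0^tLe^{-(t-s)L}g(s)\,ds$ is bounded on $L^p((0,\infty)\times\Omega)$ [13].

We also need a product rule, which follows by mollification in time. Suppose that $v\in L^3(W_0^{1,3})$, $z\in L^{3/2}(W_0^{1,3/2})$, $\partial_tv=\operatorname{div}J$ and $\partial_tz=\operatorname{div}H$, with $J\in L^3$ and $H\in L^{3/2}$. Then, in distributions,

$$\frac d{dt}\int_\Omega zv=-\int_\Omega(H\cdot\nabla v+J\cdot\nabla z).\tag{8}$$

Since $\Omega$ is Lipschitz, a function in $H_0^1$ with gradient in $L^3$ belongs to $W_0^{1,3}$. Put $D'=(-1,1)\times\Omega$.

**Lemma 3.1.** *Let $\kappa>0$, $p\in\{3,3/2\}$ and $B\in L^p(D';\mathbb R^N)$. If $v\in L^2(-1,1;H_0^1)$ satisfies $\partial_tv-\kappa\Delta v=\operatorname{div}B$ and $v(-1)=0$, then $\kappa\|\nabla v\|_p\le C\|B\|_p$, where $C$ depends only on $\Omega$.*

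**Proof.** For $p=3$, we have

$$\kappa\nabla v(t)=-\mathcal R\int_{-1}^t\kappa Le^{-\kappa(t-s)L}\mathcal R^*B(s)\,ds.$$

After rescaling time, the two facts above give the estimate, with a constant independent of the time interval.

For $p=3/2$, take $\Xi\in C_c^\infty(D';\mathbb R^N)$ and solve $-\partial_t\varphi-\kappa\Delta\varphi=\operatorname{div}\Xi$ on $(-2,1)$, with $\varphi(1)=0$ and Dirichlet conditions. Extend $v$ and $B$ by zero to $t<-1$. As $\varphi$ vanishes near $t=1$, (8) gives $\int\Xi\cdot\nabla v=\int B\cdot\nabla\varphi$. The first case bounds the right side by $C\kappa^{-1}\|B\|_{3/2}\|\Xi\|_3$. □

The next theorem involves no relation between the flux and the gradient. For bounded $K$, it is the classical lemma of Lions.

**Theorem 3.1.** *Let $K:D\to[1,\infty)$ be measurable with $\sum_n\|K\|_n^{-1/2}=\infty$. Suppose that $u\in X$, $\partial_tu=\operatorname{div}F$ and $u(0)\in L^2(\Omega)$, and that $|F|^2/K$ and the negative part of $F\cdot\nabla u$ are integrable. Then $F\cdot\nabla u\in L^1(D)$, $u\in C([0,1];L^2(\Omega))$, and*

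$$\tfrac12\|u(t)\|_2^2+\int_0^t\!\!\int_\Omega F\cdot\nabla u=\tfrac12\|u(0)\|_2^2\qquad\forall t\in[0,1].\tag{9}$$

**Proof.** For $-1\le t<0$, set $u(t)=(1+t)e^{tL}u(0)$ and $K=1$, and write $\partial_tu=\operatorname{div}F$ with $F$ square integrable there. The hypotheses now hold on $D'$, and $u(-1)=0$. All space-time norms below are taken on $D'$.

Put $e=(|\nabla u|^2+|F|^2/K)^{1/2}\in L^2$. All the norms $\|K\|_n$ are finite, so Hölder's inequality gives $F\in L^{3/2}$. For $n\ge3$, define

$$\kappa_n=4\|K\|_n^{1/2},\qquad\gamma_n=2^{-n}\int_{\{e\le2^n\}}e^3+2^{n/2}\int_{\{e>2^n\}}e^{3/2}+2^{-n/2}.$$

Summing geometric series under the integral signs gives $\sum\gamma_n\le C(\|e\|_2^2+1)$. Since $\sum1/\kappa_n=\infty$, the numbers $\varepsilon_n=\kappa_n\gamma_n$ tend to zero along a subsequence. We restrict $n$ to this subsequence.

Let $E_n=\{e\le2^n,\ K\le\kappa_n^2\}$. Chebyshev's inequality gives

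$$|\{K>\kappa_n^2\}|\le16^{-n},\qquad\int_{\{K>\kappa_n^2\}}K^3\le16^{-n}\kappa_n^6.$$

In particular, $1_{E_n}\to1$ a.e. The function $m_n=|F|+\kappa_n|\nabla u|$ is at most $(\sqrt K+\kappa_n)e$, so

$$\begin{aligned}\|m_n1_{E_n}\|_3&\le2\kappa_n2^{n/3}\gamma_n^{1/3},\\ \|m_n1_{E_n^c}\|_{3/2}&\le2\kappa_n\|e1_{\{e>2^n\}}\|_{3/2}+2\kappa_n16^{-n/6}\|e\|_2\le C\kappa_n2^{-n/3}\gamma_n^{2/3}.\end{aligned}\tag{10}$$

Put $B_n=F-\kappa_n\nabla u$, and let $v_n$ solve the Dirichlet problem

$$\partial_tv_n-\kappa_n\Delta v_n=\operatorname{div}(1_{E_n}B_n),\qquad v_n(-1)=0.$$

Define

$$z_n=u-v_n,\qquad J_n=\kappa_n\nabla v_n+1_{E_n}B_n,\qquad H_n=F-J_n=\kappa_n\nabla z_n+1_{E_n^c}B_n.$$

Then $\partial_tv_n=\operatorname{div}J_n$ and $\partial_tz_n=\operatorname{div}H_n$. By Lemma 3.1,

$$\begin{aligned}\kappa_n\|\nabla v_n\|_3+\|J_n\|_3&\le C\|m_n1_{E_n}\|_3,\\ \kappa_n\|\nabla z_n\|_{3/2}+\|H_n\|_{3/2}&\le C\|m_n1_{E_n^c}\|_{3/2}.\end{aligned}\tag{11}$$

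The product of the two bounds in (10) is $C\kappa_n\varepsilon_n$. Consequently,

$$J_n\cdot\nabla v_n-1_{E_n}F\cdot\nabla u=(1_{E_n^c}F-H_n)\cdot\nabla v_n-1_{E_n}F\cdot\nabla z_n$$

has $L^1$-norm at most $C\varepsilon_n$. The classical energy identity for $v_n$ therefore yields

$$\Big|\tfrac12\|v_n(t)\|_2^2+\int_{-1}^t\!\int_\Omega1_{E_n}F\cdot\nabla u\Big|\le C\varepsilon_n\qquad\forall t.\tag{12}$$

It follows that $\|v_n(t)\|_2$ is uniformly bounded and, by Fatou's lemma, that $F\cdot\nabla u\in L^1$.

Since $2^{-n/3}\le\gamma_n^{2/3}$, estimates (10) and (11) give $\|H_n\|_{3/2}\le C\varepsilon_n$. Hence $z_n(t)\to0$ in distributions for every $t$. Thus $v_n(t)\to u(t)$ weakly in $L^2(\Omega)$, and $u$ is bounded and weakly continuous in $L^2(\Omega)$.

Finally, apply (8) to $z_n$ and $v_n$, extended by zero to $t<-1$. With (10) and (11), it gives

$$\Big|\int_\Omega(u(t)-v_n(t))\,v_n(t)\Big|\le C\varepsilon_n$$

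for a.e. $t$, and then for every $t$ by continuity. Therefore $\|v_n(t)\|_2\to\|u(t)\|_2$. Passing to the limit in (12), at times $t$ and $0$, proves (9). The norm of $u(t)$ is then continuous, so $u$ is strongly continuous. □

## 4. Maximality of the variational composition

**Theorem 4.1.** *Let $Q$ be admissible and satisfy (2), and let $u_0\in L^2(\Omega)$.*

(a) *For every $f\in X^*$, problem (1) has exactly one weak solution $u_f$. It is a variational solution, belongs to $C([0,1];L^2(\Omega))$ and satisfies (5).*

(b) *As $(\lambda,\mu)\to0$, $u_{\lambda,\mu}\to u_f$ strongly in $X$.*

(c) *The mapping $(A^*TA)_v$ is maximal monotone, with graph $\{(u_f,f)\mid f\in X^*\}$.*

**Proof.** Part (a): A variational solution exists by Proposition 2.1. Write $f=\operatorname{div}F_0$ with $F_0\in L^2$. By (3), Theorem 3.1 applies to any weak solution, with $K=|Q|$ and $F=Q\nabla u+F_0$. This gives continuity and (5). Applying (5) to the difference of two solutions gives uniqueness.

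Part (b): Proposition 2.1 and uniqueness give weak convergence. By (7) and (5),

$$\limsup\Big(\tfrac12\|y(1)\|_2^2+\|Q_\lambda^{1/2}\nabla u_{\lambda,\mu}\|_2^2\Big)\le\tfrac12\|u_f(1)\|_2^2+\|Q^{1/2}\nabla u_f\|_2^2.$$

Thus the two weak $L^2$-limits in Proposition 2.1 are strong limits. Multiplying by $Q_\lambda^{-1/2}$, which converges uniformly, proves (b).

Part (c): By (b), each pair $(u_f,f)$ lies in the graph of the monotone mapping $(A^*TA)_v$. The map $f\mapsto u_f$ is everywhere defined, affine and monotone, hence maximal monotone. The two graphs therefore coincide. □

The uniqueness argument also applies to nonlinear laws.

**Corollary 4.1.** *Let $S(t,x):\mathbb R^N\rightrightarrows\mathbb R^N$ be monotone for a.e. $(t,x)$, and let $K$ be as in Theorem 3.1. There is at most one $u\in X$ such that $u(0)=u_0$ and $\partial_tu=\operatorname{div}F+f$ for a measurable $F\in S(\nabla u)$ with $|F|^2/K\in L^1(D)$.*

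**Proof.** Apply Theorem 3.1 to the difference of two solutions. The integrand in (9) is nonnegative by monotonicity. □

## 5. Transport by conduction

In this section and the next, $N\ge2$. We first describe three incompressible motions of a planar temperature profile, and then show how a scalar conductivity imitates them.

Let $R=(-2,2)\times(-\sqrt2,\sqrt2)$. The similarities

$$S_\pm(x)=(\pm1,0)+2^{-1/2}(-x_2,x_1)$$

map $R$ onto its two halves.

**Definition 5.1.** A *move* is a Lipschitz function $\theta(s,x)$ on $[0,1]\times\mathbb R^2$, vanishing for $x\notin R$, with the following property. There are bounded measurable vector fields $b$ and $h$, vanishing a.e. on $\{\theta=0\}$, such that

$$\partial_s\beta(\theta)=-\operatorname{div}(\beta(\theta)b)=\operatorname{div}(\beta'(\theta)h)\tag{13}$$

in distributions, for every $\beta\in C^1(\mathbb R)$ with $\beta(0)=0$.

Write $\nabla^\perp=(\partial_2,-\partial_1)$. Property (13) holds whenever

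$$\partial_s\theta+\nabla^\perp\psi\cdot\nabla\theta=0\tag{14}$$

for a locally Lipschitz function $\psi(x)$: take $b=1_{\{\theta\ne0\}}\nabla^\perp\psi$ and $h=\psi\nabla^\perp\theta$. In particular, uniform translations and rotations of a profile inside $R$ are moves. Moves can be reversed and concatenated. They can also be added if the sets on which they are nonzero are disjoint.

Let $P(x)=(1-\max\{|x_1|,|x_2|\})^+$ and $\bar x=(0,1/2)$. Our profile consists of a positive and a negative pyramid:

$$\Theta(x)=P(10(x-\bar x))-P(10(x+\bar x)).$$

**Lemma 5.1.** *There is a move from $\Theta$ to $-\Theta$, and a move from $\Theta$ to $\Theta\circ S_-^{-1}+\Theta\circ S_+^{-1}$.*

**Proof.** The first is a half turn about the origin.

For the second, put $m=\min\{|x_1|,|x_2|\}$, $z=|x_1|-|x_2|$, and

$$q(s,x)=\big(1-m-|z-s(1-m)|\big)^+,\qquad\psi(x)=\operatorname{sgn}(x_1x_2)\,(m-m^2/2).$$

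Almost everywhere, $\nabla^\perp\psi\cdot\nabla m=0$ and $\nabla^\perp\psi\cdot\nabla z=1-m$. Hence $q$ satisfies (14). It vanishes outside $[-2,2]^2$, and

$$q(0,x)=P(x),\qquad q(1,x)=\big(1-\big||x_1|-1\big|-|x_2|\big)^+.$$

Thus $q$ divides $P$ into two copies centered at $(\pm1,0)$, each with its base reduced by the factor $2^{-1/2}$ and turned through $\pi/4$.

Apply this division, rescaled, to both pyramids of $\Theta$. The four resulting bases lie in the disjoint open discs of radius $1/10$ centered at $(\pm1/10,\pm1/2)$. Turn each pyramid through $\pi/4$ about its center. Translate the positive ones horizontally to the abscissas $\pm1-2^{-3/2}$, and the negative ones to $\pm1+2^{-3/2}$. Then translate all four vertically to $x_2=0$. The discs remain disjoint and inside $R$, and the final profile is the required one. □

We call the first move *reversal*, the second *splitting*, and the second run backwards *merging*.

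Write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{N-2}$. Fix a similarity $S_\emptyset$ of the plane and an open cube $O\subset\mathbb R^{N-2}$ such that the closure of $S_\emptyset(R)\times O$ lies in $\Omega$. Fix also a nonzero $\zeta\in C_c^\infty(O)$. If $N=2$, the factor $O$ is omitted and $\zeta$ is a constant.

For a word $\sigma\in\{-,+\}^k$, put

$$S_\sigma=S_\emptyset S_{\sigma_1}\cdots S_{\sigma_k},\qquad R_\sigma=S_\sigma(R)\times O,\qquad\Theta_\sigma(x)=\Theta(S_\sigma^{-1}x')\,\zeta(x'').$$

We normalize $\zeta$ so that $\|\Theta_\emptyset\|_2=1$. Note that $\|\Theta_\sigma\|_2^2\le C2^{-k}$ and $\|\nabla\Theta_\sigma\|_2^2\le C$.

**Lemma 5.2.** *Let $\theta$ be one of the three moves, let $\sigma$ have length $k$, and let $a,\varepsilon>0$ and $K\ge1$. On $I=(t_0,t_0+2^{-k}a)$, set*

$$\vartheta(t,x)=\theta\big(2^k(t-t_0)/a,\ S_\sigma^{-1}x'\big)\,\zeta(x'').$$

*There exist $w$ with $1\le w\le K$ and $w-1\in C_c^\infty(I\times R_\sigma)$, a Lipschitz function $v$, and a bounded field $G$, with the following properties. Both $v$ and $G$ vanish for $x\notin R_\sigma$, $\partial_tv=\operatorname{div}G$ on $I\times\mathbb R^N$, $|v-\vartheta|\le\varepsilon$, and for all $\lambda,\mu\ge0$,*

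$$\int_I\!\int\Big(w|\nabla v|^2+\Big(\frac1w+\lambda\Big)|G|^2+\mu|\partial_tv|^2\Big)\le C2^{-k}\Big(a+\frac1{aK}+\frac{\lambda+2^k\mu}a\Big).\tag{15}$$

*The constant depends only on the three moves, $S_\emptyset$, $O$ and $\zeta$.*

**Proof.** Rescaling (13) for each fixed $x''$ shows that $\vartheta$ satisfies (13) in the variables $(t,x)$, with fields $b,h$ supported in the cell and

$$|\nabla\vartheta|\le C2^{k/2},\qquad|b|+|h|\le C2^{k/2}/a,\qquad|\partial_t\vartheta|\le C2^k/a.$$

The measure of $I\times R_\sigma$ is $C4^{-k}a$.

We may assume that $\varepsilon\le K^{-1/2}$. Define two complementary staircases,

$$\beta_1(r)=\pi\int_0^r\big(\cos(2\pi s/\varepsilon)\big)^+ds,\qquad\beta_2(r)=\pi\int_0^r\big(-\cos(2\pi s/\varepsilon)\big)^+ds.$$

They satisfy $|\beta_i(r)-r|\le\varepsilon$, $0\le\beta_i'\le\pi$ and $\beta_1'\beta_2'=0$. Put

$$v=\beta_1(\vartheta),\qquad G=\beta_2'(\vartheta)h-(\beta_1-\beta_2)(\vartheta)\,b.$$

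Applying (13) to $\beta_2$ and to $\beta_1-\beta_2$ gives $\partial_tv=\operatorname{div}G$.

Let $E=\{\beta_2'(\vartheta)\ne0\}$, and take first $w=1+(K-1)1_E$. Since $\nabla v=0$ a.e. on $E$,

$$w|\nabla v|^2\le\pi^2|\nabla\vartheta|^2,\qquad\frac{|G|^2}w\le\frac{2\pi^2|h|^2}K+8\varepsilon^2|b|^2\le\frac{C2^k}{a^2K}.$$

Also, $|G|^2\le C2^k/a^2$ and $|\partial_tv|^2\le C4^k/a^2$. Integration gives (15).

Finally, approximate $1_E$ a.e. by functions in $C_c^\infty(I\times R_\sigma)$ with values in $[0,1]$. By dominated convergence, the bounds for the two integrals containing $w$ persist after doubling $C$. □

The sum $a+1/(aK)$ is smallest at $a=K^{-1/2}$. This accounts for the exponent in (2).

## 6. Failure of uniqueness and of maximality

Let $\{M_n\}_{n\ge1}$ be positive and nondecreasing, with $\sum M_n^{-1/2}<\infty$. Constants may now depend on this sequence, but not on the small parameter $\eta$ unless indicated. We begin with two lemmas on sequences.

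**Lemma 6.1.** *There is a nonincreasing summable sequence $\{c_k\}_{k\ge0}$ such that $c_{k+1}\ge c_k/3$ for $k\ge0$ and, for $n\ge1$,*

$$c_n\ge M_n^{-1/2},\qquad\Big(\sum_{k\ge0}2^{-k/2}c_k^{-2n}\Big)^{1/n}\le CM_n.$$

**Proof.** Put

$$c_k=\frac2{k(k+1)}\sum_{i=1}^kiM_i^{-1/2}\quad(k\ge1),\qquad c_0=c_1.$$

These are weighted averages of a nonincreasing sequence. Hence they are nonincreasing and $c_n\ge M_n^{-1/2}$. Changing the order of summation gives $\sum_{k\ge1}c_k=2\sum M_i^{-1/2}$.

Since $k(k+1)c_k$ increases, we have $c_{k+1}\ge c_k/3$ and

$$c_k^{-2}\le M_n\max\{1,k/n\}^4\le CM_n2^{k/(4n)}.$$

The last assertion follows by summation. □

**Lemma 6.2.** *Let $0<\eta<1$ and $K_k=(\eta c_k)^{-2}$. There are numbers $0<a_k\le\eta c_k$ and integers $n_1<n_2<\cdots$, with $n_j\ge2j$ and $n_j\equiv j\pmod2$, such that*

$$\sum_{k\ge0}\Big(a_k+\frac1{a_kK_k}\Big)\le C\eta,\tag{16}$$

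*and such that $d_n=4\sum_{k\ge n}2^{-k}a_k$ and $s_n=\sum_{k<n}1/a_k$ satisfy*

$$2^nd_ns_n\le\eta^2\qquad\text{for }n=n_1,n_2,\ldots.\tag{17}$$

**Proof.** For integers $n_j$ to be chosen, put $\delta_j=2^jc_{n_j}^2$ and define $a_k$ by

$$\frac\eta{a_k}=\frac1{c_k}+\sum_{j:\,n_j\le k}\frac{2^{-(k-n_j)/2}}{\delta_j}.$$

Then $a_k\le\eta c_k$ and $\sum1/(a_kK_k)\le\eta\big(\sum c_k+4\sum2^{-j}\big)$, which proves (16).

For $n=n_j$, we have $a_k\le\eta\delta_j2^{(k-n)/2}$ when $k\ge n$, so $2^nd_n\le16\eta\delta_j$. Moreover, $\eta s_n\le n/c_n+4\sum_{i<j}1/\delta_i$. Thus

$$2^nd_ns_n\le2^{j+4}\Big(nc_n+4c_n^2\sum_{i<j}\frac1{\delta_i}\Big).$$

Since $\{c_n\}$ is nonincreasing and summable, $nc_n\to0$. Choosing the $n_j$ successively, large enough and of the required parity, gives (17). □

We can now prove the main negative result.

**Theorem 6.1.** *Let $N\ge2$, and let $\{M_n\}$ be positive and nondecreasing with $\sum M_n^{-1/2}<\infty$. There are an admissible $Q=w\,\mathrm{Id}$ and a compactly supported Lipschitz function $u_0$ such that, with $f=0$, the following hold.*

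(a) *The norm of $t\mapsto\|w(t,\cdot)\|_\infty$ in $L^n(0,1)$ is $O(M_n)$. The function $w$ is smooth outside a compact set $\Sigma\subset D$. The projection of $\Sigma$ on the time axis is null, and so is each of its time slices.*

(b) *Along every continuous path in $[0,1]^2\setminus\{0\}$ tending to $0$, the family $u_{\lambda,\mu}$ has at least two weak cluster points in $X$.*

(c) *Problem (1) has two distinct variational solutions that are bounded, smooth in $D\setminus\Sigma$, belong to $C([0,1];L^2(\Omega))$, and satisfy the energy inequality. Both are weak cluster points of $u_{\lambda,0}$ as $\lambda\searrow0$.*

(d) *The variational composition $(A^*TA)_v$ is not maximal monotone.*

**Proof.** Take the sequences of Lemma 6.2 and put $\tau_k=2^{-k}a_k$. Then $d_k=4\tau_k+d_{k+1}$ and $d_k\le8\eta c_k2^{-k}$. We assume $\eta$ so small that $\eta c_0\le1$ and $d_0+\eta<1$. Let $u_0=\Theta_\emptyset$.

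*The coefficient.* To each word $\sigma$ of length $k$ we assign an open interval $I_\sigma$ of length $d_k$, starting with $I_\emptyset=(0,d_0)$. Divide $I_\sigma$ into four consecutive intervals, of lengths

$$\tau_k,\qquad\tau_k+d_{k+1},\qquad\tau_k,\qquad\tau_k.$$

The products of the first, third and fourth with $R_\sigma$ are the *active boxes* of $\sigma$. On them, define $w$ by Lemma 5.2 for splitting, merging and reversal, respectively, with $a=a_k$, $K=K_k$ and $\varepsilon=\eta4^{-k}$.

Let $I'$ be the second interval, and let $I_{\sigma-}$ be its initial segment of length $d_{k+1}$. If $k+1$ is one of the $n_j$, let $I_{\sigma+}$ be its final segment of that length. Otherwise, let $I_{\sigma+}=I_{\sigma-}$. The sets $(I'\setminus I_{\sigma\pm})\times R_{\sigma\pm}$ are the *waiting boxes* of $\sigma$.

Up to a null set, $I_\sigma\times R_\sigma$ is the disjoint union of these five boxes and the two sets $I_{\sigma\pm}\times R_{\sigma\pm}$. Put $w=1$ outside all active boxes.

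*Part* (a). The function $w$ is smooth outside

$$\Sigma=\bigcap_k\ \bigcup_{|\sigma|=k}\overline{I_\sigma\times R_\sigma},$$

since each point outside $\Sigma$ has a neighborhood meeting only finitely many active boxes.

For $n=n_j$, (17) gives $d_n<\tau_{n-1}$. Hence $I_{\sigma-}$ and $I_{\sigma+}$ have disjoint closures when $|\sigma|=n-1$. Let $j(k)\le k/2$ be the number of $n_j\le k$. The set $\Gamma_k=\bigcup_{|\sigma|=k}\overline{I_\sigma}$ consists of $2^{j(k)}$ disjoint intervals, each assigned to a fraction $2^{-j(k)}$ of the words.

Thus $|\Gamma_k|\le C2^{-k/2}$, and every time slice of $\Sigma$ has measure at most $2^{-j(k)}|R_\emptyset|$. Both bounds tend to zero. By Lemma 6.1,

$$\int_0^1\|w(t,\cdot)\|_\infty^n\,dt\le1+\sum_k|\Gamma_k|K_k^n\le(C_\eta M_n)^n.$$

*Part* (b). Put $\lambda_j=\eta/s_{n_j}$ and $\mu_j=2^{-n_j}\lambda_j$. These numbers lie in $(0,1]$ and tend to zero. We claim that, if $\eta$ is small enough and $\max\{\lambda/\lambda_j,\mu/\mu_j\}=1$, the solution of (6) satisfies

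$$(-1)^j\int_\Omega y(t)\,u_0\ge\frac12\qquad\text{for }d_0\le t\le d_0+\eta.\tag{18}$$

The idea is that the regularized medium performs the moves of levels $k<n_j$, but is too slow to respond to the finer ones. Each level performed changes the sign once.

Write $n=n_j$ and $w_\lambda=(1/w+\lambda)^{-1}$. Let $\nu$ be the measure on $D$ with density $w_\lambda|\nabla u|^2+\mu|\partial_ty|^2$. By (7), $\nu(D)\le1/2$ and $\|y(t)\|_2\le1$. If $v$ is Lipschitz with compact spatial support in $\Omega$, and $\partial_tv=\operatorname{div}G$ on $(s,t)$ with $G$ bounded, then (6) gives

$$\Big[\int_\Omega yv\Big]_s^t=-\int_s^t\!\!\int_\Omega\big(w_\lambda\nabla u\cdot\nabla v+G\cdot\nabla u+\mu\,\partial_ty\,\partial_tv\big).\tag{19}$$

Set $\ell_\sigma(t)=\int_\Omega y(t)\Theta_\sigma$. To a box $Z$ of $\sigma$ with time interval $(s,t)$, associate the error

$$r_Z=\begin{cases}|\ell_{\sigma-}(t)+\ell_{\sigma+}(t)-\ell_\sigma(s)|&\text{for splitting},\\ |\ell_\sigma(t)-\ell_{\sigma-}(s)-\ell_{\sigma+}(s)|&\text{for merging},\\ |\ell_\sigma(t)+\ell_\sigma(s)|&\text{for reversal},\\ |\ell_{\sigma\pm}(t)-\ell_{\sigma\pm}(s)|&\text{for waiting in }R_{\sigma\pm}.\end{cases}$$

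Suppose that $|\sigma|=k<n$, so that $\lambda+2^k\mu\le2\lambda_j$. On an active box, use (19) with the pair $(v,G)$ of Lemma 5.2. On a waiting box, use $v=\Theta_{\sigma\pm}$ and $G=0$. Since $w_\lambda\le w$, the Cauchy–Schwarz inequality and (15) give

$$r_Z\le C\sqrt{\nu(Z)e_Z}+C\eta4^{-k},\qquad e_Z=2^{-k}\Big(a_k+\frac1{a_kK_k}+\frac{\lambda_j}{a_k}\Big).\tag{20}$$

The term $C\eta4^{-k}$ accounts for replacing $v$ by $\vartheta$ at the two endpoints.

For $|\sigma|=n$, treat all of $Z=I_\sigma\times R_\sigma$ as a single box, with $r_Z=|\ell_\sigma(\sup I_\sigma)-\ell_\sigma(\inf I_\sigma)|$. If $\lambda=\lambda_j$, use (19) with $v=\Theta_\sigma$ and the bound $w_\lambda\le1/\lambda_j$. If $\mu=\mu_j$, estimate $r_Z=|\int_Z\Theta_\sigma\,\partial_ty|$ directly. In either case,

$$r_Z\le C\sqrt{\nu(Z)e_Z},\qquad e_Z=d_n/\lambda_j.\tag{21}$$

The boxes in (20) and (21) are disjoint up to null sets. By (16) and (17),

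$$\sum_Ze_Z\le C\eta+C\lambda_js_n+2^nd_n/\lambda_j\le C\eta.$$

Another application of the Cauchy–Schwarz inequality gives $\sum_Zr_Z\le C\sqrt\eta$.

For $|\sigma|\le n$, put

$$\Delta_\sigma=\big|\ell_\sigma(\sup I_\sigma)-(-1)^{n-|\sigma|}\ell_\sigma(\inf I_\sigma)\big|.$$

If $|\sigma|<n$, the triangle inequality bounds $\Delta_\sigma$ by $\Delta_{\sigma-}+\Delta_{\sigma+}$ plus the errors of the five boxes of $\sigma$. Hence $\Delta_\emptyset\le C\sqrt\eta$.

Since $w=1$ after time $d_0$, (19) also gives $|\ell_\emptyset(t)-\ell_\emptyset(d_0)|\le C\sqrt\eta$ for $d_0\le t\le d_0+\eta$. As $\ell_\emptyset(0)=1$ and $n\equiv j\pmod2$, we obtain

$$|\ell_\emptyset(t)-(-1)^j|\le C\sqrt\eta$$

on this interval. The constant is independent of $\eta$, $j$, $\lambda$ and $\mu$. Fixing $\eta$ small proves (18).

A continuous path tending to $0$ meets the set $\max\{\lambda/\lambda_j,\mu/\mu_j\}=1$ for every large $j$. Moreover, $\|u-y\|_{L^2(D)}\le\sqrt\mu$ by (7). Taking weakly convergent subsequences with $j$ even and with $j$ odd, we obtain cluster points $u^+$ and $u^-$ with

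$$\pm\int_{d_0}^{d_0+\eta}\!\!\int_\Omega u^\pm u_0\ge\frac\eta2.$$

They are therefore distinct.

*Part* (c). Take $u^\pm$ along the path $\mu=0$. They are variational solutions by Proposition 2.1. The maximum principle gives $|u_{\lambda,0}|\le\|u_0\|_\infty$. Away from $\Sigma$, the coefficients $w_\lambda\ge1/2$ converge locally with all their derivatives. By interior parabolic estimates, the two subsequences converge locally uniformly in $((0,1]\times\Omega)\setminus\Sigma$, and their limits are smooth there.

Every time slice of $\Sigma$ is null. Bounded convergence therefore shows that the subsequences converge in $L^2(\Omega)$ at every time, and that $u^\pm$ are continuous from $(0,1]$ to $L^2(\Omega)$. The energy inequality for all $0\le s\le t\le1$ now follows from (7) and weak lower semicontinuity. Together with weak continuity, it gives strong continuity at $t=0$.

*Part* (d). For $\lambda\le1$, the mappings $A^*T_\lambda A$ are strongly monotone on $X$ with modulus $1/2$. The same is then true of $(A^*TA)_v$. If this mapping were maximal, it would be surjective and would have a zero $\bar u$.

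For any sequence $\lambda\searrow0$, there would then be $\bar u_\lambda\to\bar u$ with $A^*T_\lambda A\bar u_\lambda\to0$. Strong monotonicity gives

$$\|u_{\lambda,\lambda}-\bar u_\lambda\|_X\le2\|A^*T_\lambda A\bar u_\lambda\|_{X^*}.$$

Thus $u_{\lambda,\lambda}\to\bar u$, contrary to (b). □

In particular, $u^+-u^-$ is a nonzero, bounded, $L^2$-continuous variational solution with zero data. It violates the energy inequality, so the condition in Theorem 3.1 is optimal as well.

**Remark 6.1.** If one takes $I_{\sigma+}=I_{\sigma-}$ at every level, the proof of (b) is unchanged and $w$ is singular at only one time $t_*$. For $M_n=n^{2+\varepsilon}$, the bounds $c_k\ge M_k^{-1/2}$ and $d_k\le C2^{-k}$ then give

$$1\le w(t,x)\le C_\eta\big(1+\big|\log|t-t_*|\big|\big)^{2+\varepsilon}.$$

For this coefficient, even energy balance at all other times does not give uniqueness. Indeed, the quantity $\frac12\|u(t)\|_2^2+\int_0^t\!\int_\Omega w|\nabla u|^2$ is constant on either side of $t_*$ when $f=0$. Its jump is a quadratic form in $u$, nonpositive at $u^\pm$ and positive at $u^+-u^-$. It therefore vanishes at two distinct points of the line through $u^+$ and $u^-$.

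## 7. Necessity of Carleman's condition

There is no room for the moves of Section 5 on an interval. For weak solutions, they can be replaced by a staircase laminate of the kind used in [7]. In the next two statements $N=1$, and a *figure* is a finite union of disjoint open rectangles in $D$ with sides parallel to the axes.

**Lemma 7.1.** *Let $Z$ be a figure, $g\in L^4(Z)$, $0<\tau<1$ and $\varepsilon>0$. There are a figure $Z'\subset Z$ with $|Z'|=\tau|Z|$ and a Lipschitz function $\phi$, compactly supported in $Z$ and with $\phi_{xx}$ bounded, such that*

$$\|(\phi_{xx},\phi_t)-(\hat g,0)\|_4\le\varepsilon,\qquad\hat g=(\tau^{-1}1_{Z'}-1)g.$$

*The same holds with $(0,\hat g)$ in place of $(\hat g,0)$.*

**Proof.** It suffices to treat one rectangle. Let $\chi$ be the $1$-periodic extension of $\tau^{-1}1_{(0,\tau)}-1$ from $(0,1)$. It has mean zero, so there are periodic functions with $\chi_1'=\chi$ and $\chi_2''=\chi$. Approximate $g$ in $L^4$ by $\tilde g\in C_c^\infty(Z)$, and take

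$$\phi=\delta^2\tilde g\,\chi_2(x/\delta)\qquad\text{or}\qquad\phi=\delta\,\tilde g\,\chi_1(t/\delta),$$

respectively. Here $\delta$ is small, and the relevant side length is an integer multiple of $\delta$. Let $Z'$ be the union of the strips on which the rescaled $\chi$ is positive. The error is at most $\|\chi\|_\infty\|g-\tilde g\|_4+O(\delta)$. □

**Proposition 7.1.** *Let $N=1$, and let $\{M_n\}$ be positive and nondecreasing with $\sum M_n^{-1/2}<\infty$. There is an admissible $w$ with $\|w\|_n=O(M_n)$ for which (1), with $u_0=0$ and $f=0$, has a nonzero weak solution.*

**Proof.** Take $c_k$ from Lemma 6.1 and a small $\eta>0$, and put

$$\xi_k=2^k(c_k/c_0)^{1/2},\qquad\omega_k=2^k(c_0/c_k)^{1/2}.$$

Both sequences are strictly increasing. Choose $\rho\in C_c^\infty(\Omega)$ with $\|\rho'\|_2=1$, and let $\psi=\min\{t/\eta,1\}\rho(x)$ and $Z_0=(0,\eta)\times\Omega$.

Given $Z_k$, apply the first form of Lemma 7.1 with $g=\xi_k\psi_{xx}$ and $\tau=\xi_k/\xi_{k+1}$, obtaining $Z_k'$. Apply the second form on $Z_k'$ with $g=\omega_k\psi_t$ and $\tau=\omega_k/\omega_{k+1}$, obtaining $Z_{k+1}$. Then $|Z_k|=4^{-k}|Z_0|$. Choose the errors in these applications to have sum at most $\varepsilon$.

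Let $\psi^n$ be the sum of $\psi$ and the functions $\phi$ from the first $n$ stages. Since $\sum4^{-k}(\xi_{k+1}+\omega_{k+1})<\infty$, both $\psi^n_{xx}$ and $\psi^n_t$ converge in $L^1(D)$. Thus $v=\lim\psi^n_x$ and $G=\lim\psi^n_t$ satisfy

$$v\in L^1(0,1;W_0^{1,1}),\qquad v_t=G_x,\qquad v(0)=0,\qquad v(t)=\rho'\quad(t>\eta).$$

Up to an error of $L^4$-norm at most $\varepsilon$,

$$(v_x,G)=\begin{cases}(0,\ \omega_k\psi_t)&\text{on }Z_k\setminus Z_k',\\ (\xi_{k+1}\psi_{xx},\ 0)&\text{on }Z_k'\setminus Z_{k+1},\\ (\rho'',\ 0)&\text{outside }Z_0.\end{cases}$$

Set $w=(\eta c_k)^{-2}$ on $Z_k\setminus Z_k'$, and $w=1$ elsewhere. Lemma 6.1 gives $\|w\|_n\le C_\eta M_n$, independently of $\varepsilon$. Since $|\psi_{xx}|\le C$ and $|\psi_t|\le C/\eta$,

$$\int_0^{2\eta}\!\!\int_\Omega\Big(wv_x^2+\frac{G^2}w\Big)\le C\eta\Big(1+\sum_kc_k\Big)+C\|w\|_2\,\varepsilon^2\le C\eta,$$

once $\varepsilon$ is small enough. The corresponding integral over $D$ is finite.

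Put $g=v_x-G/w$. Let $r_\lambda$ solve (6) with $\mu=0$, zero initial datum and right side $(w_\lambda g)_x$. By (7),

$$\|r_\lambda(t)\|_2^2+\int_0^t\!\!\int_\Omega w_\lambda|\partial_xr_\lambda|^2\le\int_0^t\!\!\int_\Omega wg^2.$$

Also, $w_\lambda g\to wg$ in $L^1$. As in Proposition 2.1, a weak cluster point $r\in V$ satisfies $r(0)=0$ and $r_t=(wr_x+wv_x-G)_x$. Hence $u=v+r$ is a weak solution with zero data. For a.e. $t\in(\eta,2\eta)$, we have $\|u(t)\|_2\ge1-C\sqrt\eta>0$. □

Combining the preceding results gives the following characterization.

**Theorem 7.1.** *Let $\{M_n\}$ be positive and nondecreasing, and let $\mathcal Q$ be the class of admissible $Q$ with $\sup_n\|Q\|_n/M_n<\infty$. In every dimension, the following are equivalent:*

(a) $\sum_nM_n^{-1/2}=\infty$;

(b) *for every $Q\in\mathcal Q$ and all data, (1) has exactly one weak solution.*

*If $N\ge2$, they are also equivalent to each of the following:*

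(c) *for every scalar $Q\in\mathcal Q$, every compactly supported Lipschitz $u_0$, and $f=0$, there is at most one bounded variational solution in $C([0,1];L^2(\Omega))$ satisfying the energy inequality;*

(d) *for every $Q\in\mathcal Q$ and all data, $u_{\lambda,0}$ converges weakly in $X$ as $\lambda\searrow0$;*

(e) *for every $Q\in\mathcal Q$ and every $u_0$, the mapping $(A^*TA)_v$ is maximal monotone.*

**Proof.** If (a) holds, every $Q\in\mathcal Q$ satisfies (2), and Theorem 4.1 gives (b)–(e). If (a) fails, Theorem 6.1 contradicts each of (b)–(e) for $N\ge2$, and Proposition 7.1 contradicts (b) for $N=1$. □

The theorem concerns classes defined by the size of the coefficient. It does not assert that (2) is necessary for an individual $Q$ with additional structure. For $N=1$, we have not determined whether (c), (d) or (e) implies (a).

## References

[1] G. Alberti, G. Crippa, A.L. Mazzucato, Exponential self-similar mixing by incompressible flows, J. Amer. Math. Soc. 32 (2019) 445–490.

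[2] H. Attouch, J.-B. Baillon, M. Théra, Variational sum of monotone operators, J. Convex Anal. 1 (1994) 1–29.

[3] H. Attouch, J.-B. Baillon, M. Théra, Weak solutions of evolution equations and variational sum of maximal monotone operators, Southeast Asian Bull. Math. 19 (1995) 117–126.

[4] A. Cheskidov, X. Liu, Inverse energy cascade and non-uniqueness for the advection-diffusion equation, arXiv:2610.01779.

[5] F. Chiarenza, R. Serapioni, Degenerate parabolic equations and Harnack inequality, Ann. Mat. Pura Appl. 137 (1984) 139–162.

[6] M. Colombo, G. Crippa, M. Sorella, Anomalous dissipation and lack of selection in the Obukhov–Corrsin theory of scalar turbulence, Ann. PDE 9 (2023), Paper 21.

[7] S. Conti, D. Faraco, F. Maggi, A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions, Arch. Ration. Mech. Anal. 175 (2005) 287–300.

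[8] N. Depauw, Non unicité des solutions bornées pour un champ de vecteurs BV en dehors d'un hyperplan, C. R. Math. Acad. Sci. Paris 337 (2003) 249–252.

[9] Y. García, M. Lassonde, Representable monotone operators and limits of sequences of maximal monotone operators, Set-Valued Var. Anal. 20 (2012) 61–73.

[10] T. Iwaniec, C. Sbordone, On the integrability of the Jacobian under minimal hypotheses, Arch. Ration. Mech. Anal. 119 (1992) 129–143.

[11] D. Jerison, C.E. Kenig, The inhomogeneous Dirichlet problem in Lipschitz domains, J. Funct. Anal. 130 (1995) 161–219.

[12] J. Kauhanen, P. Koskela, J. Malý, J. Onninen, X. Zhong, Mappings of finite distortion: sharp Orlicz-conditions, Rev. Mat. Iberoamericana 19 (2003) 857–872.

[13] D. Lamberton, Équations d'évolution linéaires associées à des semi-groupes de contractions dans les espaces $L^p$, J. Funct. Anal. 72 (1987) 252–262.

[14] C. Le Bris, P.-L. Lions, Existence and uniqueness of solutions to Fokker–Planck type equations with irregular coefficients, Comm. Partial Differential Equations 33 (2008) 1272–1317.

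[15] J.-L. Lions, E. Magenes, Non-Homogeneous Boundary Value Problems and Applications, Vol. I, Springer, Berlin, 1972.

[16] A. Marino, S. Spagnolo, Un tipo di approssimazione dell'operatore $\sum D_i(a_{ij}(x)D_j)$ con operatori $\sum D_j(\beta(x)D_j)$, Ann. Scuola Norm. Sup. Pisa 23 (1969) 657–673.

[17] T. Moerschell, M. Sorella, Non-uniqueness of parabolic solutions for advection-diffusion equation, arXiv:2410.03308.

[18] T. Pennanen, J.P. Revalski, M. Théra, Variational composition of a monotone operator and a linear mapping with applications to elliptic PDEs with singular coefficients, J. Funct. Anal. 198 (2003) 84–105.

[19] Z. Shen, Bounds of Riesz transforms on $L^p$ spaces for second order elliptic operators, Ann. Inst. Fourier 55 (2005) 173–197.

[20] M.D. Surnachev, On the uniqueness of a solution to a stationary convection-diffusion equation with a generalized divergence-free drift, arXiv:1706.00389.

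[21] V.V. Zhikov, Remarks on the uniqueness of a solution of the Dirichlet problem for second-order elliptic equations with lower-order terms, Funct. Anal. Appl. 38 (2004) 173–183.

[22] V.V. Zhikov, Density of smooth functions in weighted Sobolev spaces, Dokl. Math. 88 (2013) 669–673.
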